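# Distributed multi-task learning with the exact nuclear norm: optimal rates for nonsmooth losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a network of agents that each own one column of a matrix and jointly minimize a sum of private convex losses plus the nuclear norm. Mateos-Núñez and Cortés (2015) solve a smoothed version of this problem to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ communication rounds and subgradient evaluations. Later methods for nonsmooth problems reduce the rounds to $O(\varepsilon^{-1})$. We give a dynamics for the exact problem that needs $O(\varepsilon^{-1/2})$ rounds and $O(\varepsilon^{-1})$ evaluations per agent, uniformly in the number of features. The losses need not be smooth or strongly convex. Lower bounds for randomized algorithms show that, in high dimension and for small $\varepsilon$, both counts are optimal up to universal constants.

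*Keywords:* Distributed optimization; multi-task learning; nuclear norm; acceleration; lower bounds

## 1. INTRODUCTION

In multi-task feature learning and matrix completion, each agent fits its own parameter vector, and a nuclear-norm penalty encourages these vectors to share a low-dimensional subspace. This paper determines how much communication and how many subgradients such problems require. The penalty is neither smooth nor strongly convex. We show that it nevertheless allows the rates usually associated with strongly convex objectives.

*Literature review:* Our starting point is (Mateos-Núñez and Cortés, 2015, Thm 5.1). It gives an evaluation error of order $1/\sqrt t$ for two subgradient dynamics that exchange $d\times d$ matrices over time-varying digraphs and minimize a smoothed nuclear norm; see also (Mateos-Núñez and Cortés, 2017). The underlying variational formulation is that of Argyriou et al. (2008), and Ciliberto et al. (2015) study general penalties on the auxiliary matrix. The same formulation leads to reweighted least squares (Fornasier et al., 2011), which converges linearly for linear measurements with a null space property (Kümmerle et al., 2026).

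For smooth losses, accelerated proximal gradients need $O(\varepsilon^{-1/2})$ iterations (Ji and Ye, 2009), and as many rounds with a central server (Wang et al., 2016). For nonsmooth losses, smoothing gives about $\varepsilon^{-1}$ proximal steps (Nesterov, 2005; Orabona et al., 2012). Nonsmooth problems with agreement constraints take $\Theta(\varepsilon^{-1})$ rounds and $\Theta(\varepsilon^{-2})$ subgradients (Scaman et al., 2018; Lan et al., 2020; Kovalev et al., 2024). For coupling constraints, $O(\varepsilon^{-1})$ iterations are obtained in (Aybat and Hamedani, 2019; Yarmoshik et al., 2026), in the latter with $O(\varepsilon^{-2})$ subgradients. We know of no better dimension-free orders in the literature for our problem.

*Statement of contributions:* We design an accelerated dynamics whose metric is the auxiliary matrix of the variational formulation. Its error after $K$ iterations is $O(1/K^2)$ for arbitrary convex losses. This covers the nuclear norm, its square, and both smoothed versions, over all the networks of (Mateos-Núñez and Cortés, 2015, Thm 5.1). For the nuclear norm we then prove dimension-free bounds and matching lower bounds.

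The table shows the orders for small $\varepsilon$. There are $N$ agents with $L$-Lipschitz losses on a ball of radius $r$, the penalty has weight $\gamma$, and the graph has diameter $\Delta$. Also, $R=\sqrt N r$, and $\kappa\le\min\{d,N\}$ is defined in (7).

| | Rounds | Evaluations per agent |
|---|---|---|
| Mateos-Núñez and Cortés (2015), smoothed norm | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| General nonsmooth methods | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| Theorem 5.3 (upper) and Theorem 6.1 (lower) | $\Delta\sqrt{\gamma\kappa R/\varepsilon}$ | $NL^2R/(\gamma\varepsilon)$ |

These bounds count communication and oracle calls, not local arithmetic. We claim no optimality for fixed $d$.

## 2. PRELIMINARIES

This section fixes the notation and states the known facts that we use.

*Notational conventions.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathcal F}$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The trace inner product is $\langle\cdot,\cdot\rangle$, the column space is $\mathcal C(\cdot)$, and $x_+:=\max\{x,0\}$. For $D\succ0$, let $\|W\|_{D^{-1}}^2:=\operatorname{tr}(W^\top D^{-1}W)$. Completing the square gives
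$$2\langle X,W\rangle\le\operatorname{tr}(W^\top D^\dagger W)+\operatorname{tr}(X^\top DX)\qquad\text{if }D\succeq0,\ \mathcal C(W)\subseteq\mathcal C(D).\tag{1}$$
Matrix inversion is operator convex: for $D,M\succ0$ and $\theta\in[0,1]$,
$$\big((1-\theta)D+\theta M\big)^{-1}\preceq(1-\theta)D^{-1}+\theta M^{-1}.\tag{2}$$

*Graph theory.* A sequence of digraphs $\{\mathcal G_t\}_{t\ge1}$ on $N$ agents is $B$-jointly connected if $\mathcal G_{jB}\cup\dots\cup\mathcal G_{(j+1)B-1}$ is strongly connected for each $j\ge1$. Mateos-Núñez and Cortés (2015) also assume balanced, nondegenerate weights. With their consensus stepsize $\sigma$ and the Laplacians $\mathsf L_t$, the matrices $\mathrm I-\sigma\mathsf L_t$ are doubly stochastic, with diagonal and nonzero entries at least some $\tilde\delta>0$. We call this the *balanced setting*. In it, there is $\tau=O(BN^2/\tilde\delta)$ such that every product of $\tau$ consecutive matrices is within $1/2$ of $\mathbf 1\mathbf 1^\top/N$ in spectral norm (Nedić et al., 2009).

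*Variational characterizations of the nuclear norm.* Let $g$ be a closed convex function on the positive semidefinite $d\times d$ matrices. Assume that it is finite at some positive definite matrix and has bounded sublevel sets. Define
$$\Omega_g(W):=\tfrac12\inf\big\{\operatorname{tr}(W^\top D^\dagger W)+g(D):\ D\succeq0,\ \mathcal C(W)\subseteq\mathcal C(D)\big\}.\tag{3}$$
For $\epsilon_0\ge0$, the following cases are known (Argyriou et al., 2008; Mateos-Núñez and Cortés, 2015, Sec. 2):
$$g(D)=\operatorname{tr}D+\epsilon_0\operatorname{tr}D^{-1}\quad\text{gives}\quad\Omega_g(W)=\|[W|\sqrt{\epsilon_0}\,\mathrm I]\|_*,\tag{4a}$$
$$g(D)=\iota_{\{\operatorname{tr}D\le1\}}+\epsilon_0\operatorname{tr}D^{-1}\quad\text{gives}\quad\Omega_g(W)=\tfrac12\|[W|\sqrt{\epsilon_0}\,\mathrm I]\|_*^2.\tag{4b}$$
Here $\iota$ is the convex indicator, and the term in $D^{-1}$ is absent if $\epsilon_0=0$. With $S:=(WW^\top+\epsilon_0\mathrm I)^{1/2}$, the infima are attained at $S$ and $S/\operatorname{tr}S$, respectively (at $0$ if $S=0$).

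*Log-concave densities.* Any closed halfspace containing the centroid of a log-concave probability density has probability at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.12).

## 3. NETWORK OPTIMIZATION WITH NUCLEAR NORM PENALTIES

We consider
$$P_*:=\min_{W\in\mathcal W^N}P(W),\qquad P(W):=F(W)+\gamma\Omega_g(W),\qquad F(W):=\sum_{i=1}^Nf_i(w_i),\tag{5}$$
where $W=[w_1|\dots|w_N]$ and $\gamma>0$. The set $\mathcal W\subseteq\bar{\mathcal B}(0,r)\subset\mathbb R^d$ is nonempty, compact and convex. Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $L>0$ bounds the norms of its subgradients on $\mathcal W$.

### 3.1 Cost model

An algorithm is a prescribed sequence of rounds and stages. In a *round*, messages travel along the edges of the current digraph. In a *stage*, each agent $i$ may query one point of $\mathcal W$ and receives the value and a subgradient of $f_i$ there. Other computations are free, and agent $i$ finally outputs $w_i\in\mathcal W$. Our messages contain at most one $d\times d$ matrix, whereas the lower bounds allow messages of any size.

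### 3.2 Scale and effective rank

Fix a minimizer $W_*$ of (5) and a matrix $D_*$ attaining (3) at $W_*$. The algorithm uses a number $R>0$ such that
$$W_*W_*^\top\preceq RD_*.\tag{6}$$
Since $WW^\top\preceq\|W\|S$, one can take $R=\sqrt Nr$ for (4a) and $R=\sqrt Nr(\sqrt{dN}r+d\sqrt{\epsilon_0})$ for (4b). We also set
$$\omega:=\frac{NL^2}{\gamma^2},\qquad\kappa:=\begin{cases}\min\{d,N,\max\{1,\omega\}\}&\text{if }\mathcal W=\bar{\mathcal B}(0,r),\\ \min\{d,N\}&\text{otherwise.}\end{cases}\tag{7}$$
The joint objective is
$$J(W,D):=\tfrac1\gamma F(W)+\tfrac12\operatorname{tr}(W^\top D^\dagger W)+\tfrac12g(D).$$
Thus $P(W)\le\gamma J(W,D)$ for $D\succ0$, and $J_*:=J(W_*,D_*)=P_*/\gamma$.

### 3.3 Obstacles to acceleration

For fixed $D$, the function $J$ separates across the agents, which suggests accelerating in the metric $D^{-1}$. Three difficulties arise.

(i) If $D$ becomes small in a direction used by $W_*$, the distance to $W_*$ in this metric blows up.

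(ii) The local problems have little curvature in the directions where $D$ is large.

(iii) Keeping $D$ positive definite creates a bias proportional to $d$.

## 4. DISTRIBUTED COORDINATION ALGORITHM

We address (i) in Section 4.1, describe the communication in Section 4.2, and treat (ii) and (iii) in Sections 4.3 and 4.4.

### 4.1 Barrier update of the auxiliary matrix

Given parameters $\ell\ge1$ and $\zeta>0$, define for $k\ge1$
$$\theta_k:=\frac3{k+2},\quad\rho_k:=\Big(\frac{k-1}{k+1}\Big)^2,\quad\mu_k:=\frac{18R}{(k+1)\max\{k,\ell\}},\quad\delta_k:=\frac{\zeta\theta_k\mu_k}4.\tag{8}$$

*Distributed accelerated dynamics.* All variables start at zero. Iteration $k$ computes
$$y_i(k)=(1-\theta_k)w_i(k-1)+\theta_k\rho_kv_i(k-1),\qquad C(k)=\sum_{i=1}^Ny_i(k)y_i(k)^\top+\Xi_k,\tag{9a}$$
$$M(k)=\arg\min_{M\succ0}\ \operatorname{tr}\Big(C(k)\big((1-\theta_k)D(k-1)+\theta_kM\big)^{-1}\Big)+\theta_kg(M)-\theta_k\mu_k\log\det M,\tag{9b}$$
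$$D(k)=(1-\theta_k)D(k-1)+\theta_kM(k),\qquad w_i(k)=(1-\theta_k)w_i(k-1)+\theta_kz_i(k).\tag{9c}$$
The points $z_i(k),v_i(k)\in\mathcal W$ come from approximately minimizing
$$\varphi_i(w):=\tfrac{\theta_k}\gamma f_i(w)+\tfrac12\|(1-\theta_k)w_i(k-1)+\theta_kw\|^2_{D(k)^{-1}},$$
in the sense that
$$\varphi_i(z_i(k))+\tfrac{\theta_k^2}2\|w-v_i(k)\|^2_{D(k)^{-1}}\le\varphi_i(w)+\delta_k/N\qquad\text{for all }w\in\mathcal W.\tag{10}$$
Taking both points equal to the exact minimizer satisfies (10). Communication is needed only to agree on $C(k)$, with an error satisfying
$$\Xi_k\succeq0,\qquad\operatorname{tr}\big(D(k)^{-1}\Xi_k\big)\le2\delta_k.\tag{11}$$
Since $\theta_1=1$ and $\rho_1=0$, we take $C(1)=0$ without communicating. Moreover, $w_i(k)\in\mathcal W$ and $\|y_i(k)\|\le r$ for all $k\ge1$.

The averaging follows the form of Nesterov's method in (Auslender and Teboulle, 2006). The factor $\rho_k$ anchors at the origin in the manner of Halpern (1967), and the use of two points in (10) comes from gradient sliding (Lan, 2016). The barrier will produce a negative term that pays for (i). A related cancellation is used in online learning (Agarwal et al., 2017; Luo et al., 2018).

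Let $\Gamma_k:=k(k+1)(k+2)$, so that $(1-\theta_k)\Gamma_k=\Gamma_{k-1}$. Define $c_0:=0$ and
$$c_k:=(1-\theta_k)c_{k-1}+\theta_k\mu_k=\frac{54R}{\Gamma_k}\sum_{j=1}^k\frac j{\max\{j,\ell\}}.\tag{12}$$
Then $\mu_k\le c_k\le3\mu_k$, because $\mu_j$ is decreasing and the summands are nondecreasing.

**Lemma 4.1. (Properties of the matrix update):** Problem (9b) has a unique solution. With $A_k:=D(k)^{-1}C(k)D(k)^{-1}$,
$$\big\langle A_k+\mu_kM(k)^{-1},\,D_*-M(k)\big\rangle\le g(D_*)-g(M(k)).\tag{13}$$
Furthermore, $D(k)\succeq(6/\Gamma_k)D(1)$. If $g=\operatorname{tr}$, then $D(k)\succeq c_k\mathrm I$.

*Proof.* A closed proper convex function with bounded sublevel sets grows at least linearly. Hence the objective in (9b) tends to $+\infty$ at infinity and at the boundary of the cone. It is also closed and strictly convex, so it has a unique minimizer. Its differentiable part has gradient $-\theta_k(A_k+\mu_kM(k)^{-1})$ there, which gives (13).

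The second claim follows from $D(k)\succeq(1-\theta_k)D(k-1)$. If $g=\operatorname{tr}$, optimality reads $A_k+\mu_kM(k)^{-1}=\mathrm I$. Thus $M(k)\succeq\mu_k\mathrm I$, and (12) gives the last claim. ∎

### 4.2 Agreement on the Gram matrix

**Lemma 4.2. (Rounds per iteration):** All agents can obtain the same matrix $C(k)$

(a) with $\Xi_k=0$ in $2\Delta$ rounds, on a fixed strongly connected digraph of diameter $\Delta$;

(b) with $\Xi_k=0$ in $N^2B$ rounds, on any $B$-jointly connected sequence with labeled agents;

(c) with $\Xi_k\succeq0$ and $\operatorname{tr}\Xi_k\le\xi$ in $2\tau\lceil\log_2\max\{2N,2d^2N^{3/2}r^2/\xi\}\rceil$ rounds, in the balanced setting, for any $\xi>0$.

*Proof.* For (a), sum along a shortest-path tree into a root and broadcast the result. For (b), flood each $y_i(k)$ in turn for $NB$ rounds. These contain $N-1$ strongly connected blocks, each of which informs a new agent until all are informed.

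For (c), let $j$ be the ceiling in the statement. Run $j\tau$ rounds of Laplacian averaging from the matrices $Ny_i(k)y_i(k)^\top$. Every entry at every agent then has error at most $\xi':=2^{-j}N^{3/2}r^2$. Next, run $j\tau$ rounds of entrywise maximization. The product of the averaging matrices over this window is within $1/(2N)$ of $\mathbf 1\mathbf 1^\top/N$, so it is positive and every agent hears from every other. All agents thus hold the same symmetric matrix, with entrywise error at most $\xi'$. Adding $d\xi'\mathrm I$ makes the error positive semidefinite, with trace at most $2d^2\xi'\le\xi$. ∎

In case (c), we secure (11) by taking $\xi$ equal to $2\delta_k$ times a lower bound on $\lambda_{\min}(D(k))$ from Lemma 4.1.

### 4.3 Local step from subgradients

The next result charges only logarithmically for the large eigenvalues of $D$. It combines the center-of-gravity method (Levin, 1965) with a comparison of Gaussians used in Bayesian online learning (Kakade and Ng, 2004).

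**Proposition 4.3. (Oracle cost of the local step):** Let $D(k)\succeq c\,\mathrm I$ with $c>0$. Put $\delta:=\delta_k/N$ and $\Lambda:=\log\det(D(k)/c)$. Let $j_0\ge0$ be the least integer with $2^{j_0}\delta\ge\theta_kLr/\gamma$. A deterministic procedure achieves (10) with at most
$$\frac{2048\,cL^2}{\gamma^2\delta}+(j_0+1)(1+4\Lambda)\tag{14}$$
queries.

*Proof.* Drop the indices and write $\varphi=h+q$, where $h=\theta f/\gamma$ and $q$ is the known quadratic. Let $G:=\theta L/\gamma$, and let $w^\circ$ minimize $\varphi$ on $\mathcal W$.

*Step 1: cuts.* The function $\tilde q(x):=\min_{w\in\mathcal W}\{q(w)+G\|w-x\|\}$ is convex and $G$-Lipschitz on $\mathbb R^d$, and $\tilde q\le q$ on $\mathcal W$. Given $x$, query a minimizer $\pi(x)$ in this definition. Let $a$ be the resulting subgradient of $h$ at $\pi(x)$ plus a subgradient of $\tilde q$ at $x$. Then $\|a\|\le2G$ and
$$\langle a,x-w^\circ\rangle\ge h(\pi(x))-h(w^\circ)-G\|x-\pi(x)\|+\tilde q(x)-\tilde q(w^\circ)\ge\varphi(\pi(x))-\varphi(w^\circ).\tag{15}$$

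*Step 2: halving the error.* Suppose that $z_0\in\mathcal W$ has error at most $2\eta$. By strong convexity, $\|z_0-w^\circ\|^2_{D^{-1}}\le4\eta/\theta^2$. Put $s:=\eta/(8G)$, and let $p_0$ be the density of $\mathcal N(z_0,s^2D/c)$. For $j\ge1$, let $x_j$ be the centroid of $p_{j-1}$, obtain the cut $a_j$ at $x_j$, and set
$$p_j(y):=p_{j-1}(y)\,e^{-l_j(y)},\qquad l_j(y):=\big(1+\langle a_j,y-x_j\rangle/\eta\big)_+.$$
Assume that the first $n$ queried points all have error larger than $\eta$. Each $p_j$ is log-concave, and $l_j\ge1$ on a halfspace containing $x_j$. Therefore
$$\int p_n\le\big(1-e^{-1}(1-e^{-1})\big)^n\le e^{-n/4}.$$

For a lower bound, let $y\sim\mathcal N(w^\circ,s^2\mathrm I)$. By (15), $l_j(y)\le\langle a_j,y-w^\circ\rangle_+/\eta$, so $\mathbb E\,l_j(y)\le Gs/\eta=1/8$. The relative entropy of this Gaussian with respect to $p_0$ is
$$\mathrm{KL}=\tfrac12\Big(\operatorname{tr}(cD^{-1})-d+\Lambda+\frac c{s^2}\|z_0-w^\circ\|^2_{D^{-1}}\Big)\le\frac\Lambda2+\frac{128\,cL^2}{\gamma^2\eta}.$$
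Jensen's inequality gives $\int p_n\ge\exp(-\mathrm{KL}-n/8)$. Hence $n\le8\,\mathrm{KL}$. After $1+\lfloor4\Lambda+1024\,cL^2/(\gamma^2\eta)\rfloor$ queries, the best queried point therefore has error at most $\eta$.

*Step 3: restarts.* The minimizer of $q$ on $\mathcal W$ has error at most $2Gr\le2^{j_0+1}\delta$. Starting there, apply Step 2 with $\eta=2^{j_0}\delta,\dots,2\delta,\delta$. The total number of queries is at most (14), and the final point $z$ is a queried point with error at most $\delta$.

*Step 4: the point $v$.* Let $\hat h$ be the maximum of all the linearizations of $h$ obtained, and put $\hat\varphi:=\hat h+q\le\varphi$. The function $\hat h$ is convex, $G$-Lipschitz and consistent with every oracle answer. The run is thus also a valid run on $\hat\varphi$, and Steps 1–3 give
$$\varphi(z)=\hat\varphi(z)\le\min_{\mathcal W}\hat\varphi+\delta.$$
Let $v$ minimize $\hat\varphi$ on $\mathcal W$. Then $\hat\varphi(v)+\frac{\theta^2}2\|w-v\|^2_{D^{-1}}\le\hat\varphi(w)\le\varphi(w)$ for $w\in\mathcal W$, which proves (10). ∎

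### 4.4 Removing the dimension from the bias

**Lemma 4.4. (Local output rule):** Let $g=\operatorname{tr}$, $W\in\mathcal W^N$, and $D\succeq c\,\mathrm I$ with $c>0$. Set $\hat W:=W$ if $\kappa=\min\{d,N\}$, and $\hat W:=(\mathrm I-cD^{-1})W$ otherwise. Then $\hat W\in\mathcal W^N$ and
$$\tfrac1\gamma P(\hat W)\le J(W,D)-\tfrac12cd+\tfrac12c\kappa.\tag{16}$$

*Proof.* Let $X:=D^{-1}W$ and $U:=(D-c\mathrm I)X=W-cX$. We have
$$2\|U\|_*\le\|(D-c\mathrm I)^{1/2}\|_{\mathcal F}^2+\|(D-c\mathrm I)^{1/2}X\|_{\mathcal F}^2=\operatorname{tr}D-cd+\|W\|^2_{D^{-1}}-c\|X\|_{\mathcal F}^2.$$
In the first case, $\|W\|_*\le\|U\|_*+c\sqrt\kappa\|X\|_{\mathcal F}$. In the second, $\mathcal W$ is a centered ball and $\omega\le\kappa$. Then $U\in\mathcal W^N$, because $\|\mathrm I-cD^{-1}\|\le1$, and $F(U)/\gamma\le F(W)/\gamma+c\sqrt\kappa\|X\|_{\mathcal F}$. Both cases follow from $\sqrt\kappa\,x-x^2/2\le\kappa/2$. ∎

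## 5. CONVERGENCE ANALYSIS

Both convergence theorems rest on one Lyapunov estimate. Capital letters $W,V,Y$ collect the corresponding local vectors as columns.

**Proposition 5.1. (Error in the joint objective):** Under (6), (10) and (11), for every $K\ge1$,
$$J(W(K),D(K))-J_*\le\frac{(d+\zeta)c_K}2+\frac{18}{\Gamma_K}\sum_{1\le k\le K,\ k<\ell}\|W_*\|^2_{D(k)^{-1}}.\tag{17}$$

*Proof.* Define
$$E_k:=J(W(k),D(k))-J_*+\frac{\theta_k^2}2\|W_*-V(k)\|^2_{D(k)^{-1}}+\frac{\mu_{k+1}}2\operatorname{tr}\big(D(k)^{-1}D_*\big).$$
Fix $k$ and omit it from $\theta,\rho,\mu,\delta,M,Y,\Xi$. Write $W,V,D$ for the iterates at $k-1$ and $W_+,V_+,D_+$ for those at $k$, and let $\|\cdot\|_+:=\|\cdot\|_{D_+^{-1}}$. For $k=1$, terms multiplied by $1-\theta$ or $\rho$ are absent.

*Step 1: one iteration.* Put $X:=D_+^{-1}Y$ and $U:=(1-\theta)W+\theta W_*$. Summing (10) at the columns of $W_*$ and using the convexity of $F$,
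$$\tfrac1\gamma F(W_+)+\tfrac12\|W_+\|_+^2+\tfrac{\theta^2}2\|W_*-V_+\|_+^2\le\tfrac{1-\theta}\gamma F(W)+\tfrac\theta\gamma F(W_*)+\tfrac12\|U\|_+^2+\delta.\tag{18}$$
Note that $U-Y=\theta(W_*-\rho V)$ and $D_+=(1-\theta)D+\theta M$. Applying (1) to $(W,D)$ and to $(W_*,D_*)$ gives
$$\begin{aligned}\|U\|_+^2&=2\langle X,U\rangle-\operatorname{tr}(X^\top D_+X)+\theta^2\|W_*-\rho V\|_+^2\\&\le(1-\theta)\|W\|^2_{D^{-1}}+\theta\operatorname{tr}(W_*^\top D_*^\dagger W_*)+\theta\langle XX^\top,D_*-M\rangle+\theta^2\|W_*-\rho V\|_+^2.\end{aligned}$$
Now $A_k=XX^\top+D_+^{-1}\Xi D_+^{-1}$ and $\theta M\preceq D_+$. Hence (11) and (13) imply
$$\theta\langle XX^\top,D_*-M\rangle\le\theta\big(g(D_*)-g(M)-\mu\operatorname{tr}(M^{-1}D_*)+\mu d\big)+2\delta.$$
Substitute these two bounds in (18), and add $\frac12g(D_+)\le\frac{1-\theta}2g(D)+\frac\theta2g(M)$. Since $2\delta=\zeta\theta\mu/2$, we obtain
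$$\begin{aligned}J(W_+,D_+)-J_*+\tfrac{\theta^2}2\|W_*-V_+\|_+^2\le{}&(1-\theta)\big(J(W,D)-J_*\big)+\tfrac{\theta^2}2\|W_*-\rho V\|_+^2\\&-\tfrac{\theta\mu}2\operatorname{tr}(M^{-1}D_*)+\tfrac{\theta\mu}2(d+\zeta).\end{aligned}\tag{19}$$

*Step 2: change of metric.* By (8),
$$\theta^2\rho=(1-\theta)^2\theta_{k-1}^2,\qquad\theta^2(1-\rho)=\frac{36k}{(k+1)^2(k+2)^2}\le\frac{36}{\Gamma_k}.$$
Write $W_*-\rho V=\rho(W_*-V)+(1-\rho)W_*$. Convexity and $(1-\theta)D_+^{-1}\preceq D^{-1}$ give
$$\tfrac{\theta^2}2\|W_*-\rho V\|_+^2\le(1-\theta)\tfrac{\theta_{k-1}^2}2\|W_*-V\|^2_{D^{-1}}+\tfrac{18}{\Gamma_k}\|W_*\|_+^2.\tag{20}$$

*Step 3: cancellation.* Let $b_k:=18\|W_*\|_+^2/\Gamma_k$ if $k<\ell$, and $b_k:=0$ otherwise. We claim that
$$\begin{aligned}\tfrac{18}{\Gamma_k}\|W_*\|_+^2+\tfrac{\mu_{k+1}}2\operatorname{tr}(D_+^{-1}D_*)&\le b_k+\tfrac\mu2\operatorname{tr}(D_+^{-1}D_*)\\&\le b_k+(1-\theta)\tfrac\mu2\operatorname{tr}(D^{-1}D_*)+\tfrac{\theta\mu}2\operatorname{tr}(M^{-1}D_*).\end{aligned}\tag{21}$$
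For $k<\ell$, the first inequality follows from $\mu_{k+1}\le\mu_k$. For $k\ge\ell$, it follows from $\mu_k-\mu_{k+1}=36R/\Gamma_k$ and from (6), which gives $\|W_*\|_+^2\le R\operatorname{tr}(D_+^{-1}D_*)$. The second inequality follows from (2).

Adding (19), (20) and (21) cancels the terms in $M^{-1}$ and yields
$$E_k\le(1-\theta_k)E_{k-1}+\tfrac12\theta_k\mu_k(d+\zeta)+b_k.$$
Multiply by $\Gamma_k$, sum over $k\le K$, use (12), and discard the last two terms of $E_K$, which are nonnegative. ∎

The first consequence applies to all the regularizers in (4).

**Theorem 5.2. (Convergence for variational regularizers):** Assume (6), and run (9) with $\ell=1$ and $\zeta=d$. Then
$$P(W(K))-P_*\le\frac{54\,\gamma dR}{(K+1)(K+2)},$$
and the distance from $W(K)$ to the set of minimizers of (5) tends to zero. In the balanced setting, iteration $k$ takes $O(\log(k+1))$ rounds and $O(\log^2(k+1))$ stages, with constants depending on the problem data. After $t$ time steps of one round and one stage each, the error is thus $O(t^{-2}\log^4t)$.

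*Proof.* For $\ell=1$, the sum in (17) is empty and $c_K=54R/((K+1)(K+2))$. This gives the error bound. The claim on the distance follows from compactness and the continuity of the finite convex function $P$.

By (17), $g(D(k))$ is bounded above, so $D(k)$ is bounded. By Lemma 4.1 and (8), both $\lambda_{\min}(D(k))$ and $\delta_k$ are at least a constant times $k^{-3}$. The costs now follow from Lemma 4.2(c) and from Proposition 4.3 with $c$ of order $k^{-3}$. ∎

Our main result concerns the exact nuclear norm.

**Theorem 5.3. (Dimension-free complexity for the nuclear norm):** Let $g=\operatorname{tr}$, and run (9) with $R=\sqrt Nr$, $\ell=\sqrt\kappa$ and $\zeta=\kappa$. Let $\hat W(K)$ be the output of Lemma 4.4 for $(W(K),D(K),c_K)$. Then, for every $K\ge1$,
$$P(\hat W(K))-P_*\le\frac{81\,\gamma\kappa R}{K\max\{K,\sqrt\kappa\}}.\tag{22}$$
In the three cases of Lemma 4.2, the first $K$ iterations take, respectively,
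$$2\Delta(K-1),\qquad N^2B(K-1),\qquad O\big(\tau K\log(2KdN)\big)$$
rounds. The number of stages is
$$O\Big(\frac\omega\kappa K^2+\kappa K\log^2\big(KN(2+\omega)\big)\Big).\tag{23}$$
All implied constants are universal. In particular, accuracy $\varepsilon$ is reached at $K=\lceil9\sqrt{\gamma\kappa R/\varepsilon}\,\rceil$. For $\varepsilon$ below a threshold independent of $d$, this takes $O(NL^2R/(\gamma\varepsilon))$ stages.

*Proof.* *Error.* Lemma 4.1 gives $D(k)\succeq c_k\mathrm I\succeq\mu_k\mathrm I$. For $k<\ell$, it follows that
$$18\|W_*\|^2_{D(k)^{-1}}\le18R^2/\mu_k=R\ell(k+1).$$
The last term of (17) is therefore at most
$$\frac{2R\ell\min\{K,\ell\}^2}{K^3}\le\frac{2\kappa R}{K\max\{K,\ell\}}\le\frac29\kappa\mu_K.$$
Consequently, for every $K\ge1$,
$$J(W(K),D(K))-J_*\le\tfrac12dc_K+\kappa c_K.\tag{24}$$
By (16), the error is at most $\frac32\gamma\kappa c_K\le\frac92\gamma\kappa\mu_K$, which implies (22).

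*Rounds.* Apply Lemma 4.2, with $\xi=2\delta_k\mu_k$ in case (c). Since $R^2=Nr^2$, the ratio $r^2/\xi$ is $O(k^5)$.

*Stages.* We show that $D(k)$ has few large eigenvalues. Fix $k$, write $W,D,c$ for $W(k),D(k),c_k$, and let $\lambda_j\ge c$ be the eigenvalues of $D$. Obtain $D'$ from $D$ by replacing each $\lambda_j$ with $\max\{\lambda_j,2c\}$. Lemma 4.4 for $(W,D',2c)$, together with $D'\succeq D$, gives
$$J_*\le J(W,D')-cd+c\kappa\le J(W,D)+\tfrac12\sum_j(2c-\lambda_j)_+-cd+c\kappa.$$
Combining this with (24),
$$\sum_j\min\{\lambda_j/c-1,\,1\}\le4\kappa.\tag{25}$$
Also, $J_*\le F(W)/\gamma+\|W\|_*\le F(W)/\gamma+Nr$, so (24) gives $\operatorname{tr}(D-c\mathrm I)\le2Nr+2\kappa c$. Since $c\ge\mu_k$ and $\kappa\le N$, every ratio $\lambda_j/c$ is at most $4Nk^2$. Use $\log x\le x-1$ for the ratios up to $2$, and this upper bound for the others. Then (25) yields
$$\log\det(D/c)\le4\kappa\log(4Nk^2).$$

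Now apply Proposition 4.3, where $\delta=\kappa\theta_k\mu_k/(4N)$. Since $c\le3\mu_k$, the first term of (14) is at most $8192(k+2)\omega/\kappa$. Moreover,
$$\frac{\theta_kLr}{\gamma\delta}=\frac{4\sqrt\omega R}{\kappa\mu_k}\le\sqrt\omega\,k^2,$$
so $j_0=O(\log(k(2+\omega)))$. Summing over $k\le K$ gives (23). As $\varepsilon\to0$, its first term dominates and has order $\omega\gamma R/\varepsilon=NL^2R/(\gamma\varepsilon)$. ∎

## 6. WORST-CASE EXAMPLES

We now show that Theorem 5.3 is optimal in high dimension. Throughout, $g=\operatorname{tr}$, $\mathcal W=\bar{\mathcal B}(0,r)$, $R=\sqrt Nr$, $d\ge N$, and $\kappa=\min\{N,\omega\}\ge16$. The oracle returns the subgradient of least norm. Let
$$\psi(x):=\sqrt{1+x}-1\ \ge\ (\sqrt2-1)\min\{x,\sqrt x\}.$$

The first example splits chains into odd and even links, as in (Arjevani and Shamir, 2015). We assign the links by a Hadamard matrix, which produces the factor $\kappa$. The second example builds on the function of Nemirovski (1994). Both hide coordinates behind random directions and small margins, as in (Woodworth and Srebro, 2016).

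**Theorem 6.1. (Lower bounds on rounds and stages):** Let $\Delta=1$, or let $\Delta$ be even with $2\le\Delta\le10N/\kappa$. There is a fixed undirected graph on $N$ agents, of diameter $\Delta$, with the following property. Fix $T,Q\ge0$, let $d$ be large enough, and consider any randomized algorithm with $T$ rounds, $Q$ stages and output $W$. For each of the inequalities
$$P(W)-P_*\ge\frac{\gamma R}4\,\psi\Big(\frac\kappa{128(\lfloor T/\Delta\rfloor+2)^2}\Big),\tag{26}$$
$$P(W)-P_*\ge\frac{\gamma R}2\,\psi\Big(\frac{\omega-1}{Q+1}\Big),\tag{27}$$
there are convex $L$-Lipschitz losses for which it holds with probability at least $1/2$. The claim for (27) holds on every network.

*Proof.* Each example uses a fixed unit vector $u_0$ and finitely many hidden unit vectors. These are drawn independently and uniformly from mutually orthogonal subspaces of $u_0^\perp$, each of dimension $d_0$. If $z\in\mathcal W$ is independent of a hidden vector $u$, Chebyshev's inequality gives
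$$\Pr\big(|\langle u,z\rangle|>\nu\big)\le\frac{r^2}{d_0\nu^2}.\tag{28}$$
We first choose $\nu>0$ small and then $d_0$ large. It suffices to prove each bound with probability $1/2$ over both the hidden vectors and the algorithm, since averaging then yields a fixed instance.

*Step 1: the graph.* Let $p$ be the largest power of two with $p\le\kappa/8$, and let $m:=\lceil N/(4p)\rceil$. Then
$$p-1\ge\kappa/32,\qquad N/4\le pm\le3N/8,\qquad2\gamma^2/m\le L^2.$$
Select $p$ disjoint groups of $m$ agents. If $\Delta=1$, take the complete graph. Otherwise, take $p$ paths of length $\Delta/2-1$ from a hub, and attach one group as leaves to the end of each path. This uses at most $p\Delta/2+pm\le N$ agents, and the others are attached to the hub. The diameter is $\Delta$, and different groups are at distance $\Delta$.

*Step 2: the losses for (26).* Put $n:=\lfloor T/\Delta\rfloor+2$ and
$$\eta:=\frac{\sqrt{p-1}}{2n},\qquad a:=\frac r{\sqrt{1+\eta^2}},\qquad b:=\frac{\eta a}{\sqrt{(p-1)n}}.$$
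The hidden vectors are $u_{\alpha,j}$, for $1\le\alpha\le p-1$ and $1\le j\le n$. Define the links
$$s_{\alpha,1}(w):=\langle u_{\alpha,1},w\rangle-b,\qquad s_{\alpha,j}(w):=\langle u_{\alpha,j}-u_{\alpha,j-1},w\rangle\quad(j\ge2).$$
Take a $p\times p$ Hadamard matrix whose column $0$ is all ones, and assign one row to each group. Let $H_{i\alpha}$ be the entry in column $\alpha$ for the group of agent $i$. This agent *owns* link $(\alpha,j)$ if $H_{i\alpha}=(-1)^j$, and has loss
$$f_i^\nu(w):=\frac\gamma{\sqrt m}\Big((\langle u_0,w\rangle-a)^2+\sum_{(\alpha,j)\text{ owned by }i}\big(|s_{\alpha,j}(w)|-3\nu\big)_+^2\Big)^{1/2}.$$
Agents outside the groups have zero loss. Each $f_i^\nu$ is convex, being the norm of a vector of nonnegative convex functions. The links of one agent involve disjoint sets of hidden vectors, so the Lipschitz constant is at most $\gamma\sqrt{2/m}\le L$.

The vector $au_0+b\sum_{\alpha,j}u_{\alpha,j}$ has norm $r$ and zero loss. Assigning it to all grouped agents, and $0$ to the others, shows that
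$$P_*\le\gamma\sqrt{pm}\,r.\tag{29}$$

*Step 3: what the agents can learn.* A query made after $t$ rounds belongs to epoch $e:=\lfloor t/\Delta\rfloor+1\le n-1$. Consider a modified run in which queries of epoch $e$ are answered with all links of index $j>e$ deleted.

In this run, a query of agent $i$ in epoch $e$ is independent of every $u_{\alpha,j}$ with $j>e$. If $i$ owns $(\alpha,e+1)$, the query is also independent of $u_{\alpha,e}$. Indeed, that vector has entered only the answers given during epoch $e$ to owners of $(\alpha,e)$. They belong to other groups, and fewer than $\Delta$ rounds have passed since those answers. Finally, the outputs are independent of every $u_{\alpha,n}$.

There are at most $N(Q+1)pn$ such pairs of a point and a hidden vector. By (28), for large $d_0$, all their inner products have magnitude at most $\nu$ with probability at least $1/2$. On this event, the deleted terms of each agent vanish in a neighborhood of its queries. By induction, the modified run then equals the true run, and its output satisfies $|\langle u_{\alpha,n},w_i\rangle|\le\nu$ for all $\alpha,i$.

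*Step 4: the resulting error.* First suppose that $\nu=0$ and $\langle u_{\alpha,n},w_i\rangle=0$ for all $\alpha,i$. Define
$$t_\alpha:=\frac1{\sqrt n}\sum_{j=1}^{n-1}(-1)^ju_{\alpha,j},\qquad x_i:=\frac1{\sqrt{pm}}\Big(u_0+\sum_{\alpha=1}^{p-1}H_{i\alpha}t_\alpha\Big)$$
for grouped agents, and $x_i:=0$ otherwise. The Hadamard columns are orthogonal, so $XX^\top=u_0u_0^\top+\sum_\alpha t_\alpha t_\alpha^\top\preceq\mathrm I$. Hence $\|W\|_*\ge\langle X,W\rangle$.

Let $n_i$ count the indices $\alpha$ with $H_{i\alpha}=-1$. Adding up the links owned by $i$ gives
$$\sqrt{pm}\,\langle x_i,w_i\rangle=a+\frac{bn_i}{\sqrt n}+\big(\langle u_0,w_i\rangle-a\big)+\frac1{\sqrt n}\sum_{(\alpha,j)\text{ owned by }i}s_{\alpha,j}(w_i).$$
By Cauchy–Schwarz, the last two terms total at least $-\sqrt{pm}\,f_i^0(w_i)/\gamma$. The average of $n_i$ over grouped agents is $(p-1)/2$. Summing over these agents,
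$$\sum_if_i^0(w_i)+\gamma\|W\|_*\ge\gamma\sqrt{pm}\Big(a+\frac{(p-1)b}{2\sqrt n}\Big)=\gamma\sqrt{pm}\,r\sqrt{1+\eta^2}.$$

Now let $\nu>0$ and take the output of Step 3. Replacing $f_i^\nu$ by $f_i^0$ and removing the components along the $u_{\alpha,n}$ changes the objective by $O(\nu)$, with a constant independent of $d_0$. For small $\nu$, (29) therefore gives
$$P(W)-P_*\ge\tfrac12\gamma\sqrt{pm}\,r\,\psi(\eta^2).$$
The bounds in Step 1 turn this into (26).

*Step 5: proof of (27).* Let $n:=Q+1$ and $L':=\sqrt{L^2-\gamma^2/N}$. With hidden vectors $u_1,\dots,u_n$, give every agent the $L$-Lipschitz loss
$$f(w):=-\frac\gamma{\sqrt N}\langle u_0,w\rangle+L'\max_{1\le j\le n}\big(\langle u_j,w\rangle-3\nu j\big).$$
In a modified run, answer stage $e$ using only the indices $j\le e$. The queries of that stage are independent of $u_e,\dots,u_n$, and the outputs are independent of $u_n$. By (28), for large $d_0$, all the corresponding inner products have magnitude at most $\nu$ with probability at least $1/2$. On this event, at each query of stage $e$, the terms with $j>e$ lie strictly below the term with $j=e$. The modified run is then the true run.

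Since $\|W\|_*\ge N^{-1/2}\sum_i\langle u_0,w_i\rangle$, the output satisfies $P(W)\ge-NL'(3n+1)\nu$. On the other hand, taking all columns equal to $a'u_0-b'n^{-1/2}\sum_ju_j$ gives
$$P_*\le\min_{a'^2+b'^2=r^2}\gamma\sqrt N\Big(r-a'-b'\sqrt{\tfrac{\omega-1}n}\Big)=-\gamma R\,\psi\Big(\frac{\omega-1}n\Big).$$
Choosing $\nu$ small proves (27). ∎

**Corollary 6.2. (Minimax complexity):** On the graphs of Theorem 6.1, consider algorithms whose numbers of rounds and stages do not depend on $d$. Up to universal constants, the best error that they can guarantee in all dimensions after $T\ge0$ rounds is
$$\gamma R\,\min\Big\{\frac{\sqrt\kappa}K,\frac\kappa{K^2}\Big\},\qquad K:=1+\Big\lfloor\frac T{2\Delta}\Big\rfloor.$$
For all small enough $\varepsilon$, accuracy $\varepsilon$ takes $\Theta(\Delta\sqrt{\gamma\kappa R/\varepsilon})$ rounds and $\Theta(NL^2R/(\gamma\varepsilon))$ stages. The dynamics (9) attains both orders simultaneously.

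*Proof.* Combine Theorems 5.3 and 6.1, using $\lfloor T/\Delta\rfloor+2\le3K$ and the lower bound on $\psi$. ∎

## 7. CONCLUSIONS

We have shown that convex problems with an exact nuclear-norm penalty can be solved over a network with $O(\varepsilon^{-1/2})$ rounds and $O(\varepsilon^{-1})$ subgradient evaluations per agent. Both bounds are optimal in high dimension for small $\varepsilon$. The first comes from a barrier that compensates for the changes of metric. The second comes from the fact that this metric has only $O(\kappa)$ poorly curved directions.

Several questions remain open. Each iteration solves a $d\times d$ convex program, and the evaluation count relies on centroids of log-concave densities, so cheaper local steps would be valuable. We have also not determined the optimal evaluation count at intermediate accuracies, the complexity for fixed $d$, or the optimal network factor for time-varying digraphs.
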